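\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Short Proofs of Two Restrictions on\\ Perfect Codes in the Johnson Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A code is perfect when the spheres of a fixed radius around its words tile the
space. Silberstein improved Roos' bound for perfect codes in the Johnson scheme
by showing that a nontrivial $1$-perfect code in $J(2w+a,w)$ requires $a<w/11$.
Her proof tests a list of candidate parameters one by one. The bound also
follows from the recent proof of Delsarte's conjecture, which relies on a
computer search. We give a short self-contained proof, in which a congruence
replaces the testing of candidates.

Next we consider $2$-perfect codes in $J(2w,w)$, where Silberstein excluded
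nontrivial codes of length below $2.5\cdot10^{15}$. We exclude every $w>5$, by
placing a square between two consecutive squares.
\end{abstract}

\section{Introduction}

Perfect codes meet the sphere packing bound with equality. In the Hamming metric
over a finite field their parameters were classified in the 1970's; see
\cite{vanLint}. For the Johnson metric, Delsarte \cite{Delsarte} conjectured in
1973 that only trivial ones exist. This was proved in 2026 by Etzion, Zhang and
Zhong \cite{EZZ,ZZ}.

This paper concerns two earlier results from the thesis of Silberstein
\cite{Thesis}; see also \cite{SE}. The main one is the bound $a<w/11$ for
nontrivial $1$-perfect codes in $J(2w+a,w)$. The other deals with $2$-perfect
codes in $J(2w,w)$. Our contribution is a simpler proof of each. We do not
reprove Delsarte's conjecture.

\subsection{Definitions}

Let $N$ be a set of $n$ points. The vertices of the \emph{Johnson graph}
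$J(n,w)$, also called \emph{words}, are the $w$-subsets of $N$. The distance
between words $x$ and $y$ is $|x\setminus y|$, and words at distance $1$ are
adjacent. The \emph{sphere} of radius $e$ around $x$ consists of the words
within distance $e$ of $x$. A sphere of radius $1$ has size
\[
\Phi=\Phi_1(n,w)=1+w(n-w).
\]

For $e\ge1$, a set $C$ of words is an \emph{$e$-perfect code} if the spheres of
radius $e$ around its members partition the vertex set. Distinct codewords are
then at distance at least $2e+1$. We call $C$ \emph{trivial} if it consists of
one word or of two complementary words. Complementing all codewords gives an
$e$-perfect code in $J(n,n-w)$, so we write $n=2w+a$ with $a\ge0$.

A \emph{Steiner system} $S(2,3,m)$ is a family of triples from an $m$-set which
covers every pair exactly once. It has $(m-1)/2$ triples through each point and
$m(m-1)/6$ triples in all, so $m\equiv1$ or $3\pmod 6$.

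\subsection{Perfect codes in the Johnson metric (earlier results)}

Roos \cite{Roos} proved that a nontrivial $e$-perfect code satisfies
$n\le(w-1)(2e+1)/e$, which for $e=1$ reads $a\le w-3$. Martin \cite{Martin}
expressed the length and weight of a $1$-perfect code through two integer
parameters. Etzion \cite{Etzion} found Steiner systems inside perfect codes.
Etzion and Schwartz \cite{ES} showed that the size of a sphere divides many
binomial coefficients. From this Gordon \cite{Gordon} deduced that, for a
nontrivial $1$-perfect code, $\Phi$ is squarefree and each of its prime factors
has a power close to $n-w$. He then excluded $n<2^{250}$ by computer.

The proof of $a<w/11$ in \cite[Theorem 40]{Thesis} starts from Gordon's
squarefreeness theorem, the formula for the strength of the code, and
congruences modulo $12$ from \cite{ES}. It then treats six values of a parameter
$d$ in turn, sifting products of possible primes. Fifteen candidates survive,
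some with $w>10^7$, and each is rejected by computing a binomial coefficient
modulo $\Phi$. For $2$-perfect codes in $J(2w,w)$, the thesis uses binomial
moments to reach a Pell equation, and inspects its first solutions.

The theorems of \cite{EZZ,ZZ} are much stronger, and their proofs are much
longer. For radius $1$ both papers depend on Gordon's computer search, and
\cite{ZZ} also takes $a<w/11$ as an input. If the search is granted, small
values of $d$ can be removed by a size estimate \cite[Lemma 6.1]{ZZ}. Radius $2$
is settled in \cite{ZZ}, for all $n$, using linear forms in logarithms and
continued fractions. We need none of these tools.

\subsection{Organization of this paper}

Section 2 proves the bound for $1$-perfect codes from the definitions. The
statements of its three lemmas are known, and we include short proofs of all of
them. The new step is the proof of Theorem~\ref{thm:main}. Section 3 is
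independent of Section 2. It treats $2$-perfect codes in $J(2w,w)$, and quotes
only the eigenvalues of the Johnson graph.

\section{$1$-perfect codes in $J(n,w)$}

Throughout this section $C$ is a nontrivial $1$-perfect code in $J(2w+a,w)$,
where $a\ge0$, and
\[
v=n-w=w+a,\qquad \Phi=1+wv.
\]
Since $C$ has two words at distance at least $3$, we have $w\ge3$. Also
$(n,w)\ne(6,3)$, because words at distance $3$ in $J(6,3)$ are complementary.

\subsection{Divisibility conditions}

The first lemma comes from the Steiner systems of Etzion \cite{Etzion}.

\begin{lemma}\label{lem:steiner}
The numbers $w$ and $v$ are odd, and $3$ does not divide $\Phi$.
\end{lemma}

\begin{proof}
Fix a codeword $c$ and a pair $X\subset c$. For a pair $Y\subset N\setminus c$,
the word $(c\setminus X)\cup Y$ is at distance $2$ from $c$. The unique codeword
whose sphere contains it is therefore at distance exactly $3$ from $c$. So this
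codeword equals $(c\setminus X')\cup Y'$, for triples $X'$ and $Y'$ with
$X\subset X'\subseteq c$ and $Y\subset Y'\subseteq N\setminus c$. The same
codeword serves all three pairs in $Y'$. Hence the triples $Y'$ form an
$S(2,3,v)$, and $v\equiv1$ or $3\pmod6$. By complementation the same holds for
$w$. Thus $\Phi\equiv2$ or $4\pmod 6$.
\end{proof}

The next lemma combines the parameters of Martin \cite{Martin} with the
divisibility condition of \cite{ES}, in the form used in
\cite[Section 4]{EZZ}. The factorization of $\Phi$ appears in \cite{Thesis},
whose parameter $d$ is our $r+1$.

\begin{lemma}\label{lem:div}
There are integers $r\ge1$ and $s=r+a$ such that, with $L=rs+1$ and $M=v+r+1$,
\[
w=L+r,\qquad v=L+s,\qquad \Phi=LM,
\]
and $\Phi$ divides $\binom Mk$ whenever $s<k\le v$.
\end{lemma}

\begin{proof}
For a set $S$ of $i\le w$ points, let $\lambda(S)$ be the number of codewords
containing $S$. We count the $\binom{n-i}{v}$ words containing $S$, sphere by
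sphere. The sphere of a codeword holds $1+(w-i)v$ of them if the codeword
contains $S$, holds $w-i+1$ if it misses exactly one point of $S$, and holds
none otherwise. There are
$\sum_{x\in S}\bigl(\lambda(S\setminus\{x\})-\lambda(S)\bigr)$ codewords of the
second kind. Therefore
\begin{equation}\label{eq:count}
\sigma(i)\,\lambda(S)+(w-i+1)\sum_{x\in S}\lambda(S\setminus\{x\})
=\binom{n-i}{v},
\end{equation}
where
\[
\sigma(i)=(w-i)(v-i)-i+1=i^2-(n+1)i+\Phi .
\]
The spheres around \emph{all} words cover each word $\Phi$ times. So the same
count shows that $\lambda^*(S)=\binom{n-|S|}{v}/\Phi$ also satisfies
\eqref{eq:count}. By induction, $\lambda=\lambda^*$ on sets of size $i$ as long
as $\sigma(0),\dots,\sigma(i)$ are all nonzero.

On sets of size $w$ the value $\lambda^*=1/\Phi$ is not an integer. Hence
$\sigma$ has a zero in $\{1,\dots,w\}$. Let $L$ be the least one, and put
$r=w-L$ and $s=v-L$. The equation $\sigma(L)=0$ says that $L=rs+1$. We have
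$r\ge1$, since $r=0$ gives $w=L=1$. The other zero of $\sigma$ is $n+1-L=M$, so
$\Phi=LM$.

Since $\lambda^*$ is an integer on sets of size less than $L$, the number $\Phi$
divides $\binom mv$ for $M\le m\le n$. By Pascal's rule and induction on $j$, it
divides $\binom m{v-j}$ for $M\le m\le n-j$. Now take $m=M$ and $0\le j\le L-1$.
\end{proof}

From $v=rs+s+1$ and $1\le r\le s$ we obtain
\begin{equation}\label{eq:easy}
v>2s,\qquad v>r^2,\qquad M<2v,\qquad rv=(r+1)L-1.
\end{equation}

\subsection{The prime factors of $\Phi_1(n,w)$}

The following lemma is due to Gordon \cite{Gordon}, with the interval as in
\cite[Corollary 4.3]{EZZ}. One binomial coefficient for each prime gives both
of its assertions.

\begin{lemma}\label{lem:prime}
The number $\Phi$ is squarefree, and each prime $p$ dividing $\Phi$ has a power
$p^\alpha$ with $v<p^\alpha\le M$.
\end{lemma}

\begin{proof}
Let $q$ be the largest power of $p$ not exceeding $v$ (possibly $q=1$), and let
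$k$ be the largest multiple of $q$ not exceeding $v$. Then $k>v/2>s$, so $\Phi$
divides $\binom Mk$. The exponent of $p$ in $\binom Mk$ is
\[
\sum_{j\ge1}\left(\left\lfloor\frac M{p^j}\right\rfloor
-\left\lfloor\frac k{p^j}\right\rfloor
-\left\lfloor\frac{M-k}{p^j}\right\rfloor\right).
\]
Every term is $0$ or $1$. It is $0$ if $p^j>M$. It is also $0$ if $p^j\le v$,
for then $p^j$ divides $k$. So the exponent of $p$ in $\Phi$ is at most the
number of powers of $p$ in $(v,M]$. This number is at most $1$, because $M<2v$.
\end{proof}

\subsection{The improvement of Roos' bound}

It remains to show that $r\ge11$. As in \cite{Thesis}, the prime factors of $L$
must divide certain small numbers which depend only on $r$. We do not form
their products. Instead we observe that, for odd $r\le9$, each odd prime factor
of $L$ is congruent to $-1$ modulo $r$, while $L$ itself is congruent to $1$.

\begin{theorem}\label{thm:main}
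If $J(2w+a,w)$, $a\ge0$, contains a nontrivial $1$-perfect code, then
$w\ge11a+133$. In particular,
\[
a<\frac w{11}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:div}, $w=ra+r^2+r+1$, so it suffices to prove $r\ge11$.
Assume that $r\le10$. Recall that $w$ and $v$ are odd and that $LM$ is
squarefree.

\medskip
\emph{Case 1: $r$ is even.} Then $M=v+r+1$ is even, squarefree and greater than
$2$, so it is not a prime power. Let $p$ be its largest prime factor, and take
$p^\alpha$ from Lemma~\ref{lem:prime}. The number $M-p^\alpha$ is a positive
multiple of $p$ and is at most $r$. Hence $p\le r$, and so $p\le7$. Moreover
$p^\alpha>v>r^2\ge p^2$, which gives $M>p^3$. But $M$ is at most the product of
the primes up to $p$. For $p=2,3,5,7$ this product is $2,6,30,210$, which is
less than $p^3$. This is a contradiction.

\medskip
\emph{Case 2: $r$ is odd.} Then $L=w-r$ is even, and so $s$ is odd. Let $p$ be
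any odd prime factor of $L$, and write $p^\alpha=v+b$ with $1\le b\le r+1$, by
Lemma~\ref{lem:prime}. Here $b$ is even, and $b\ne r+1$ because $p$ does not
divide $M$. So $2\le b\le r-1$. By \eqref{eq:easy},
\[
rp^\alpha=(r+1)L+(rb-1),
\]
so $p$ divides $rb-1$. The possible values of $rb-1$ are
\[
\underbrace{5}_{r=3}\qquad
\underbrace{9,\ 19}_{r=5}\qquad
\underbrace{13,\ 27,\ 41}_{r=7}\qquad
\underbrace{17,\ 35,\ 53,\ 71}_{r=9}.
\]
The values $9$ and $27$ do not occur, since $p\ne3$ by
Lemma~\ref{lem:steiner}. The value $35$ means $r=9$, $b=4$ and
$p^\alpha=10s+5$. As $s$ is odd, this would be a power of $5$ congruent to $3$
modulo $4$, which is impossible. All the other values are prime. Therefore
$p=rb-1\equiv-1\pmod r$.

Since $L$ is twice a product of such primes,
\[
1\equiv rs+1=L\equiv\pm2\pmod r,
\]
so $r=1$ or $r=3$. If $r=1$, there is no possible $b$. Then $L=2$, $s=1$ and
$(n,w)=(6,3)$, which was excluded. If $r=3$, then $L$ divides $10$ and
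$L=3s+1\ge10$. Then $L=10$ and $v=13$, but $v+2=15$ is not a power of $5$. This
contradiction completes the proof.
\end{proof}

\section{$2$-perfect codes in $J(2w,w)$}

The argument in \cite{Thesis} uses the integrality of the strength of the code,
which is a condition on one zero of the Lloyd polynomial. Lloyd's theorem, in
the form of Delsarte \cite{Delsarte} and Biggs \cite{Biggs}, constrains both
zeros, and using them together removes the need for a Pell equation. Working
with the sum and product of the zeros is a familiar method in the Hamming scheme
\cite{vanLint}.

We prove the case of Lloyd's theorem that we need. We use the standard fact
\cite[Theorem 9.1.2]{BCN} that the eigenvalues of the adjacency matrix of
$J(n,w)$, $n\ge2w$, are $(w-j)(n-w-j)-j$ for $0\le j\le w$.

\begin{theorem}\label{thm:two}
If $w>5$, then $J(2w,w)$ contains no $2$-perfect code.
\end{theorem}

\begin{proof}
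Let $A$ and $A_2$ be the $0$--$1$ matrices of the pairs of words at distance $1$
and $2$. Each word has $w^2$ neighbours. Two words have $2w-2$ common neighbours
if they are adjacent, and $4$ if they are at distance $2$. Thus
$A^2=w^2I+(2w-2)A+4A_2$, and
\[
4(I+A+A_2)=(A-\theta I)(A-\theta'I),
\qquad\text{where}\quad \theta+\theta'=2w-6,\quad \theta\theta'=4-w^2.
\]

Assume that a $2$-perfect code exists, and let $\chi$ be its characteristic
vector. Then $(A-\theta I)(A-\theta'I)\chi=4\cdot\mathbf 1$, where $\mathbf1$ is
the all-ones vector. If $\theta$ were not an eigenvalue of $A$, we would get
\[
(A-\theta'I)\chi=\frac4{w^2-\theta}\,\mathbf 1 .
\]
But the left side vanishes at any word at distance $2$ from a codeword. So
$\theta$ is an eigenvalue, say $\theta=(w-j)^2-j$. Hence $\theta$ is an integer
and $4\theta+4w+1=(2w-2j+1)^2$ is a square. The same holds for $\theta'$.

Consequently there are integers $y,z\ge0$ with
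\begin{align*}
y^2&=4(\theta-\theta')^2=32w^2-96w+80,\\
z^2&=(4\theta+4w+1)(4\theta'+4w+1)=32w^2-80w+41.
\end{align*}
Since $w>5$ and
\[
y^2=2(4w-6)^2+8=(8w-20)^2-32(w-2)(w-5),
\]
we have $4w-6<y<8w-20$. So $z^2-y^2=16w-39$ lies strictly between $2y+1$ and
$4y+4$. This means that $y+1<z<y+2$, a contradiction.
\end{proof}

For $w\le5$, two words of $J(2w,w)$ at distance at least $5$ are complementary.
Together with Theorem~\ref{thm:two}, this shows that every $2$-perfect code in
$J(2w,w)$ is trivial.

\end{document}
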